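# A Short Proof that Diversified Projections are Robust to Over-Estimating the Number of Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Liao (2022) showed that weighted cross-sectional averages recover the space of latent factors, and lead to valid post-selection inference, even when there are more averages than factors. Their proofs analyze the inverse of an asymptotically singular Gram matrix. We give short, self-contained proofs of both results that avoid this inverse, by placing the estimated factor space between two simpler spaces. For the inference theorem, the argument also removes the upper bound on the length of the time series and allows more nonzero coefficients. That theorem needs two conditions that the original proof uses but the original statement omits, and we show that neither can be deleted.

## 1 Introduction

Let an $N$-dimensional time series follow the factor model
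$$x_t=Bf_t+u_t,\qquad t=1,\dots,T, \tag{1.1}$$
with $r$ latent factors $f_t$, loadings $B=(b_1,\dots,b_N)'$ and idiosyncratic errors $u_t$. Given an $N\times R$ weight matrix $W$ with $R\ge r$, Fan and Liao (2022), henceforth FL, estimate the factors by the diversified projection $\widehat f_t=N^{-1}W'x_t$. Their central finding is that taking $R>r$ does no harm. It is expressed in their Theorem 2.1, on the factor space, and in their Theorem 3.2, the main theorem on post-selection inference. We prove both. Numbered references to FL follow the arXiv version.

When $R>r$, the matrix $T^{-1}\sum_t\widehat f_t\widehat f_t'$ is asymptotically singular. FL bound its inverse under several weightings and carry these bounds through expansions of the estimators. Their inference theorem rests on two propositions and six lemmas, together with lasso arguments quoted from other papers.

The estimators, however, depend on the estimated factors only through their span. That span contains a small perturbation of the true factor space, and it is contained in a space of bounded dimension that has a well-conditioned basis. The first inclusion proves the factor space theorem in a few lines. The two inclusions together reduce the inference theorem to one proposition and two short lemmas, which include all the lasso theory required.

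The factor space bounds are proved under a subset of FL's assumptions. The inference theorem is proved under weaker rate conditions than theirs. Like their proof, ours requires a sufficiently large penalty constant and two conditions on $u_t$ that are missing from their list of assumptions. Example 3.1 shows that the theorem is false if either of these two conditions is deleted.

Several ingredients come from earlier work. The identity (2.2) below is FL's, and Liao, Tong, Wang and Xiu (2026) use its analogue for over-estimated principal components. Passing from such an identity to a bound on projections is classical perturbation theory (Wedin, 1973; Stewart, 1977). Karabiyik, Reese and Westerlund (2017) rescale the redundant cross-sectional averages by $\sqrt N$. We use the same scaling, but enlarge the space instead of rotating its basis. Sparse regression after projecting out estimated factors is studied by Kneip and Sarda (2011), Fan, Ke and Wang (2020), and Vogt, Walsh and Linton (2022). Double selection is due to Belloni, Chernozhukov and Hansen (2014), and its factor-augmented form to Hansen and Liao (2019). The conclusion of our lasso lemma is known (Zhang and Huang, 2008; Bickel, Ritov and Tsybakov, 2009; Belloni and Chernozhukov, 2013). We prove it by applying the usual counting argument, as in Foucart, Tadmor and Zhong (2020), to a restricted problem, in the spirit of Wainwright (2009). No result from these papers is assumed.

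Section 2 treats the factor space, and Section 3 treats inference. The proofs are in the appendix.

For a matrix $A$, we write $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ for its operator norm, Frobenius norm and largest absolute entry. The orthogonal projection onto its column space $\operatorname{span}(A)$ is $P_A$, whatever the rank of $A$, and $Q_A=I-P_A$. The number of nonzero entries of $v$ is $\|v\|_0$. The letters $c,C$ denote positive constants, and "w.p.a.1" means with probability approaching one. As in FL, $r$ and $R$ are bounded, and all moments are conditional on $W$ and $B$.

## 2 Diversified Factors and Their Span

### 2.1 The estimator

Let $X$ and $U$ be the $N\times T$ matrices with columns $x_t$ and $u_t$. Let $F$ and $\widehat F$ have rows $f_t'$ and $\widehat f_t'$. By (1.1),
$$\widehat F=FH'+E,\qquad H=\frac1NW'B,\qquad E=\frac1NU'W. \tag{2.1}$$
The idiosyncratic errors are estimated by the least squares residuals $\widehat U=XQ_{\widehat F}$.

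**Assumption 2.1.** $\|W\|_\infty<C$, $\lambda_{\min}(W'W/N)>c$, and $W$ is independent of $U$.

**Assumption 2.2.** If $r\ge1$, then $H$ has rank $r$, and its $r$th singular value $\nu$ satisfies $N\nu^2\to\infty$ in probability.

### 2.2 Two inclusions

Put $M=(HH')^+H=H(H'H)^{-1}$. Then $H'M=I_r$ and $\|M\|=1/\nu$, so
$$\widehat FM=F+EM. \tag{2.2}$$
Also put $Z=(F,\sqrt N E)$, which has $r+R$ columns. By (2.1) and (2.2),
$$\operatorname{span}(F+EM)\ \subseteq\ \operatorname{span}(\widehat F)\ \subseteq\ \operatorname{span}(Z). \tag{2.3}$$
The left inclusion shows that projecting out $\widehat F$ removes almost all of $F$. The right inclusion limits what else is removed. We never need to locate the $R-r$ redundant directions within $\operatorname{span}(Z)$.

### 2.3 Recovering the factor space

Write $\Sigma_u=T^{-1}\mathbb E\,UU'$.

**Assumption 2.3.** $\max_i\|b_i\|<C$, and $\lambda_{\min}(F'F/T)>c$ almost surely.

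**Assumption 2.4.** $\mathbb E\|\mathbb E(u_tu_t'\mid F)\|<C$ for every $t$, and
$$\frac1T\sum_{t,l\le T}\mathbb E\big[\|f_t\|\,\|f_l\|\,\|\mathbb E(u_tu_l'\mid F)\|\big]<C.$$

Each of Assumptions 2.1–2.4 is contained in FL's assumption with the same number. They give $\|\Sigma_u\|\le C$, and hence
$$\mathbb E\|E\|_F^2=\frac{T}{N^2}\operatorname{tr}(W'\Sigma_uW)\le \frac{CT}{N}. \tag{2.4}$$
This is the only probabilistic estimate behind the first theorem.

**Theorem 2.1** (FL, Theorem 2.1). *Let Assumptions 2.1–2.4 hold and $N\to\infty$, with $T$ fixed or growing. For every bounded $R\ge r\ge1$,*
$$\|P_{\widehat F}P_F-P_F\|=O_P\Big(\frac1{\nu\sqrt N}\Big),\qquad \|P_{\widehat FM}-P_F\|=O_P\Big(\frac1{\nu\sqrt N}\Big),$$
*and $M'\widehat F'\widehat FM$ is invertible w.p.a.1.*

When $r=0$, both left sides are zero.

The next two conditions are not among FL's numbered assumptions. FL invoke them as assumptions in the proofs of their Proposition A.1(i) and Lemma A.1(iii), respectively.

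**Assumption 2.5.** (i) $\lambda_{\min}(\Sigma_u)>c$.

(ii) $\displaystyle\frac1{TN^2}\sum_{t,l\le T}\ \sum_{i,j,p,q\le N}|\operatorname{Cov}(u_{it}u_{jt},u_{pl}u_{ql})|<C$.

**Remark 2.1.** A footnote to FL's theorem adds that $\widehat F'\widehat F$ is invertible w.p.a.1. For $R=r$ this is part of Theorem 2.1. For $R>r$ it needs further conditions, since it fails if $U=0$ or $T<R$. FL derive it using Assumption 2.5 and $T\to\infty$. Under those conditions, Lemma A.1 gives $\lambda_{\min}(Z'Z/T)\ge c$ w.p.a.1. Since $\widehat F=Z(H,N^{-1/2}I_R)'$, it follows that
$$\widehat F'\widehat F/T\succeq c\,(HH'+I_R/N),$$
which proves the claim. Our proofs do not use it.

## 3 Application to Post-Selection Inference

### 3.1 The model and the algorithm

The parameter of interest is the effect $\beta$ of a scalar treatment $g_t$ in
$$y_t=\beta g_t+\mu'x_t+\eta_t,\qquad g_t=\theta'x_t+\varepsilon_{g,t},$$
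where the controls $x_t$ follow (1.1). Set $\gamma=\beta\theta+\mu$ and $\varepsilon_{y,t}=\beta\varepsilon_{g,t}+\eta_t$. Stacking over $t$ gives
$$G=X'\theta+\varepsilon_g,\qquad Y=X'\gamma+\varepsilon_y. \tag{3.1}$$
Let $J$ be the union of the supports of $\theta$ and $\gamma$, and let $s=|J|\ge1$. For an index set $S$, let $\widehat U_S$ consist of the rows of $\widehat U$ indexed by $S$.

**Algorithm 3.1.**

1. Compute $\widehat F$ and $\widehat U$.
2. Let $\widetilde\theta$ be any minimizer of $T^{-1}\|Q_{\widehat F}G-\widehat U'v\|^2+\tau_g\|v\|_1$. Define $\widetilde\gamma$ likewise from $Y$ and $\tau_y$. Let $\widehat J$ be the union of their supports.
3. Let $\Pi$ be the projection onto $\operatorname{span}(\widehat F,\widehat U_{\widehat J}')$. Set $\widehat\varepsilon_g=(I-\Pi)G$ and $\widehat\varepsilon_y=(I-\Pi)Y$.
4. Set $\widehat\beta=\widehat\varepsilon_g'\widehat\varepsilon_y/\widehat\varepsilon_g'\widehat\varepsilon_g$.

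This is FL's algorithm in matrix form. Because $\widehat U\widehat F=0$, their successive regressions on $\widehat F$ and $\widehat U_{\widehat J}'$ produce the residuals in step 3.

### 3.2 The main result

Put $\omega=\sqrt{(\log N)/T}$ and $\overline W=W/\sqrt N$. The index $a$ ranges over $\{g,y\}$.

**Assumption 3.1.** (i) $\max_l\sum_t|\mathbb E(\varepsilon_{a,t}\varepsilon_{a,l}\mid F,U,W)|<C$ almost surely.

(ii) Each of the following is $O_P(\omega)$ in the norm $\|\cdot\|_\infty$:
$$\tfrac1TU\varepsilon_a,\qquad \tfrac1TUF,\qquad \tfrac1TUU'-\Sigma_u,\qquad (\tfrac1TUU'-\Sigma_u)\overline W.$$

These are parts (iii) and (iv) of FL's Assumption 3.2. (For the third matrix, FL print a maximum over one index and use the maximum over both.)

**Assumption 3.2.** (i) $T^{-1}\varepsilon_g'\varepsilon_g\to\sigma_g^2>0$ in probability.

(ii) $T^{-1/2}\varepsilon_g'\eta\to\mathcal N(0,\sigma_{\eta g}^2)$ in distribution, with $\sigma_{\eta g}^2>0$.

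(iii) $s\log N=o(\sqrt T)$ and $s=o(N)$. If $r\ge1$, also $s/(N\nu^2)\to0$ in probability.

Parts (i) and (ii) are from FL's Assumption 3.4. In place of (iii), FL require
$$s^4\log^2N=o(T),\qquad Ts^4=o\big(N^2\min\{1,s^4\nu^4\}\big). \tag{3.2}$$
This implies (iii), since it gives $s\log N=o(\sqrt T)$, $\sqrt T=o(N)$ and $\sqrt T=o(N\nu^2)$. Unlike (3.2), condition (iii) places no upper bound on $T$. FL's sparse eigenvalue assumption is not needed.

The penalties are $\tau_a=C_a\omega$, and we write $\tau=\max(\tau_g,\tau_y)$. The $C_a$ are positive constants, as in FL, so that $\sqrt T s\tau^2\to0$. We also allow them to tend to infinity slowly enough to preserve this limit. Define the event on which the penalties dominate the noise:
$$\mathcal D=\big\{\|T^{-1}U\varepsilon_a\|_\infty\le0.4\,\tau_a\ \text{ for }a=g,y\big\}.$$

**Theorem 3.1** (FL, Theorem 3.2). *Let Assumptions 2.1–2.5, 3.1 and 3.2 hold, and let $N,T\to\infty$. For every bounded $R\ge r\ge0$,*
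$$\sup_z\Big|\mathbb P\big(\sigma_{\eta g}^{-1}\sigma_g^2\sqrt T(\widehat\beta-\beta)\le z\big)-\Phi(z)\Big|\le\mathbb P(\mathcal D^c)+o(1),$$
*where $\Phi$ is the standard normal distribution function. In particular, if the penalties are large enough that $\mathbb P(\mathcal D)\to1$, then*
$$\sigma_{\eta g}^{-1}\sigma_g^2\sqrt T(\widehat\beta-\beta)\xrightarrow{d}\mathcal N(0,1).$$
*Both statements remain true with $\sigma_g^2$ replaced by $\widehat\varepsilon_g'\widehat\varepsilon_g/T$ and $\sigma_{\eta g}$ by a consistent estimator.*

There are finitely many pairs $0\le r\le R\le\bar R$, so the uniform coverage in FL's Corollary 3.1 follows as well.

**Remark 3.1** (The penalty constant). FL set $C_a=C\operatorname{sd}(\varepsilon_{a,t})$ for some $C>4$. In proving their Proposition A.2, they take $C$ so large that $\|T^{-1}\widehat U\varepsilon_a\|_\infty\le\tau_a/4$ with probability arbitrarily close to one. By Proposition A.1(ii) below, their event implies $\mathcal D$ up to probability $o(1)$. Thus we ask no more of the penalty than they do.

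Assumption 3.1(ii) alone makes $\limsup\mathbb P(\mathcal D^c)$ arbitrarily small for large constants $C_a$, and zero for slowly diverging $C_a$. Fixed constants give $\mathbb P(\mathcal D)\to1$ whenever $\|T^{-1}U\varepsilon_a\|_\infty\le K\omega$ w.p.a.1 and $C_a\ge2.5K$.

The following example shows why Assumption 2.5 has to appear in the theorem.

**Example 3.1.** Take $r=0$, $R=1$, $W=(1,\dots,1)'$, $N=T$ and $\kappa=T^{-1/4}$. Let all $z_{it},\xi_t,\varepsilon_{g,t},\eta_t$ be independent standard normal, and let $\bar z_t$ be the average of $z_{2t},\dots,z_{Nt}$. Set
$$u_{1t}=z_{1t},\qquad u_{it}=z_{it}-\bar z_t+\frac{\kappa\xi_t}{N-1}\quad(i\ge2).$$
Let $g_t=x_{1t}+\varepsilon_{g,t}$ and $y_t=x_{1t}+\eta_t$, so that $\beta=0$ and $\sigma_g=\sigma_{\eta g}=1$. All the assumptions listed in FL's Theorem 3.2 hold, as does Assumption 2.5(ii). For any constants $C_a>4$ we have $\mathbb P(\mathcal D)\to1$, and yet $\sqrt T\widehat\beta\to\mathcal N(1,1)$ in distribution. Section A.4 proves this, and gives a variant that satisfies Assumption 2.5(i) instead of 2.5(ii).

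## 4 Conclusion

The robustness of diversified projections to over-estimation follows from the two inclusions in (2.3). The inner space recovers the factors. The outer space ensures that the redundant averages remove a bounded amount of regression noise and do not destroy any sparse combination of the controls. The same argument covers $R=r$, $R>r$ and $r=0$.

## Appendix A Technical Proofs

When $r=0$ or $R=0$, the corresponding matrices are empty and the terms containing them are zero. Section A.2 is independent of the rest of the appendix.

### A.1 A proposition on the estimated residuals

**Proposition A.1.** *Under the assumptions of Theorem 3.1, the following hold.*

*(i) There are constants $0<c_1\le c_2$ such that, for each fixed $K\ge1$, w.p.a.1,*
$$c_1\|v\|^2\le T^{-1}\|\widehat U'v\|^2\le c_2\|v\|^2\qquad\text{whenever }\|v\|_0\le Ks.$$
*The constants do not depend on $K$.*

*(ii) $\|P_Z\varepsilon_a\|=O_P(1)$ and $\|T^{-1}(\widehat U-U)\varepsilon_a\|_\infty=O_P(T^{-1/2})=o_P(\omega)$.*

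*Proof.* By the right inclusion in (2.3), for every $v$,
$$(\widehat U-U)'v=FB'v-P_{\widehat F}X'v\in\operatorname{span}(Z). \tag{A.1}$$

(i) Lemma A.1 below and Assumption 3.1(ii) give every entry of the normalized Gram matrix of $(Z,U')=(F,U'\overline W,U')$, up to a uniform error $O_P(\omega)$. Let $h=(\alpha',\delta',v')'$ with $\alpha\in\mathbb R^r$, $\delta\in\mathbb R^R$ and $\|v\|_0\le Ks$. Then $\|h\|_1^2\le(r+R+Ks)\|h\|^2$, and $s\omega\to0$. Hence, uniformly in such $h$,
$$\frac1T\|F\alpha+U'\overline W\delta+U'v\|^2=\frac1T\|F\alpha\|^2+(\overline W\delta+v)'\Sigma_u(\overline W\delta+v)+o_P(1)\|h\|^2. \tag{A.2}$$
Since the weights are bounded, $|v'\overline W\delta|\le C\sqrt{Ks/N}\,\|v\|\|\delta\|=o(1)\|h\|^2$. The eigenvalues of $F'F/T$, $\overline W'\overline W$ and $\Sigma_u$ are bounded below. So w.p.a.1 the quantity (A.2) is at least $c_1\|h\|^2\ge c_1\|v\|^2$, with $c_1$ independent of $K$. By (A.1), $\widehat U'v$ has the form $F\alpha+U'\overline W\delta+U'v$. This proves the lower bound.

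For the upper bound, (2.2) gives $Q_{\widehat F}F=-Q_{\widehat F}EM$, and therefore
$$\|\widehat U'v\|=\|Q_{\widehat F}(U'v-EMB'v)\|\le\|U'v\|+C\nu^{-1}\|E\|\sqrt{Ks}\,\|v\|.$$
The last term is $o_P(\sqrt T)\|v\|$ by (2.4) and Assumption 3.2(iii). Taking $\alpha=0$ and $\delta=0$ in (A.2) gives $T^{-1}\|U'v\|^2\le(\|\Sigma_u\|+o_P(1))\|v\|^2$. The upper bound follows.

(ii) The symmetric matrix $\Omega=\mathbb E(\varepsilon_a\varepsilon_a'\mid F,U,W)$ has bounded absolute row sums, so $\|\Omega\|\le C$. Thus
$$\mathbb E(\|P_Z\varepsilon_a\|^2\mid F,U,W)=\operatorname{tr}(P_Z\Omega)\le C(r+R).$$
The upper bounds just proved, applied to coordinate vectors, show that w.p.a.1 all rows of $\widehat U-U$ have norm at most $C\sqrt T$. These rows lie in $\operatorname{span}(Z)$ by (A.1). Hence $\|(\widehat U-U)\varepsilon_a\|_\infty\le C\sqrt T\|P_Z\varepsilon_a\|=O_P(\sqrt T)$. ∎

**Lemma A.1.** *Under Assumptions 2.1, 2.4 and 2.5(ii),*
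$$Z'Z/T=\operatorname{diag}\big(F'F/T,\ \overline W'\Sigma_u\overline W\big)+O_P(T^{-1/2}).$$

*Proof.* An entry of the off-diagonal block is $T^{-1}\sum_tf_{k,t}\,w'u_t$, where $w$ is a column of $\overline W$, so $\|w\|\le C$. By Assumption 2.4, its second moment is
$$\frac1{T^2}\sum_{t,l}\mathbb E\big[f_{k,t}f_{k,l}\,w'\mathbb E(u_tu_l'\mid F)w\big]\le\frac CT.$$
The lower right block $\overline W'UU'\overline W/T$ has mean $\overline W'\Sigma_u\overline W$. Its entries are $(TN)^{-1}\sum_{t,i,j}W_{ik}W_{jn}u_{it}u_{jt}$, and each has variance at most $C/T$ by Assumption 2.5(ii). ∎

### A.2 Proof of Theorem 2.1

Let $A=\widehat FM=F+EM$ and $\rho=\|E\|/(\nu\sqrt{cT})$, with $c$ from Assumption 2.3. By (2.4), $\rho=O_P(1/(\nu\sqrt N))$. For every $\alpha\in\mathbb R^r$,
$$\|A\alpha-F\alpha\|\le\nu^{-1}\|E\|\,\|\alpha\|\le\rho\|F\alpha\|. \tag{A.3}$$
So each unit vector in $\operatorname{span}(F)$ is within $\rho$ of $\operatorname{span}(A)\subseteq\operatorname{span}(\widehat F)$. This proves the first bound:
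$$\|P_{\widehat F}P_F-P_F\|\le\|Q_AP_F\|\le\rho.$$

By Assumption 2.2, $\rho\le1/2$ w.p.a.1. On this event (A.3) gives $\|A\alpha\|\ge\|F\alpha\|/2$, so $A'A$ is invertible. It also gives $\|A\alpha-F\alpha\|\le2\rho\|A\alpha\|$, so $\|Q_FP_A\|\le2\rho$. Therefore
$$\|P_A-P_F\|=\|P_AQ_F-Q_AP_F\|\le3\rho.\qquad∎$$

### A.3 Proof of Theorem 3.1

We work on $\mathcal D$. That is, each stochastic order below applies to the quantity multiplied by the indicator of $\mathcal D$, and "w.p.a.1" excludes a subset of $\mathcal D$ of vanishing probability. Put $m=\lfloor1600c_2s/c_1\rfloor+1$, and fix $K$ in Proposition A.1 so that $Ks\ge3m$.

*Step 1: selection.* Multiplying (3.1) by $Q_{\widehat F}$ gives a sparse regression with no approximation error:
$$Q_{\widehat F}G=\widehat U'\theta+Q_{\widehat F}\varepsilon_g.$$
We have $\widehat UQ_{\widehat F}=\widehat U$, and Proposition A.1(ii) gives $\|T^{-1}\widehat U\varepsilon_a\|_\infty\le0.45\,\tau_a$ w.p.a.1. So Lemma A.2 below applies with $A=\widehat U'/\sqrt T$ and $e=Q_{\widehat F}\varepsilon_g/\sqrt T$. It applies in the same way to $Y$. Hence w.p.a.1,
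$$|\widehat J|\le2m,\qquad \|\widehat U'(\widetilde\theta-\theta)\|^2+\|\widehat U'(\widetilde\gamma-\gamma)\|^2\le CTs\tau^2. \tag{A.4}$$

*Step 2: projected noise.* Let $S=J\cup\widehat J$, so $|S|\le3m$, and let $V=(\widehat F,\widehat U_S')$. The two blocks of $V$ are orthogonal. Moreover, $\lambda_{\min}(\widehat U_S\widehat U_S')\ge c_1T$ by Proposition A.1(i). Using (2.3) and Proposition A.1(ii),
$$\|P_V\varepsilon_a\|^2\le\|P_Z\varepsilon_a\|^2+\frac{3m\,\|\widehat U\varepsilon_a\|_\infty^2}{c_1T}=O_P(Ts\tau^2). \tag{A.5}$$

*Step 3: residuals.* Put $d_a=\widehat\varepsilon_a-\varepsilon_a$. Since $I-\Pi$ annihilates both $\widehat F$ and $\widehat U'\widetilde\theta$,
$$d_g=(I-\Pi)\widehat U'(\theta-\widetilde\theta)-\Pi\varepsilon_g,$$
and likewise for $d_y$. The range of $\Pi$ lies in $\operatorname{span}(V)$. So $d_a\in\operatorname{span}(V)$, and $\|d_a\|^2=O_P(Ts\tau^2)$ by (A.4) and (A.5). By Cauchy–Schwarz,
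$$\widehat\varepsilon_g'\widehat\varepsilon_a-\varepsilon_g'\varepsilon_a=d_g'P_V\varepsilon_a+d_a'P_V\varepsilon_g+d_g'd_a=O_P(Ts\tau^2)=o_P(\sqrt T).$$
In particular, $\widehat\varepsilon_g'\widehat\varepsilon_g/T=\sigma_g^2+o_P(1)$. Since $\varepsilon_y-\beta\varepsilon_g=\eta$,
$$\sqrt T(\widehat\beta-\beta)=\frac{T^{-1/2}(\widehat\varepsilon_g'\widehat\varepsilon_y-\beta\,\widehat\varepsilon_g'\widehat\varepsilon_g)}{T^{-1}\widehat\varepsilon_g'\widehat\varepsilon_g}=\frac{T^{-1/2}\varepsilon_g'\eta+o_P(1)}{\sigma_g^2+o_P(1)}.$$

Thus on $\mathcal D$ the standardized statistic, with true or estimated variances, equals $\sigma_{\eta g}^{-1}T^{-1/2}\varepsilon_g'\eta+o_P(1)$. Redefine it on $\mathcal D^c$ to equal $\sigma_{\eta g}^{-1}T^{-1/2}\varepsilon_g'\eta$. This changes its distribution function by at most $\mathbb P(\mathcal D^c)$. By Assumption 3.2(ii), the new distribution function converges to $\Phi$, and the convergence is uniform because $\Phi$ is continuous. ∎

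The remaining lemma is deterministic.

**Lemma A.2.** *Let $y=A\theta+e$, where $\|\theta\|_0\le s$ and $\|A'e\|_\infty\le0.45\,\tau$ with $\tau>0$. Let $0<c_1\le c_2$, let $m>1600c_2s/c_1$ be an integer, and suppose that*
$$c_1\|v\|^2\le\|Av\|^2\le c_2\|v\|^2\qquad\text{whenever }\|v\|_0\le2m.$$
*Then every minimizer $\widetilde\theta$ of $L(v)=\|y-Av\|^2+\tau\|v\|_1$ satisfies*
$$\|\widetilde\theta\|_0<m,\qquad\|A(\widetilde\theta-\theta)\|^2\le4s\tau^2/c_1.$$

*Proof.* Let $v^*$ minimize the coercive function $L$ over the closed set $\{\|v\|_0\le m\}$, and put $\Delta=v^*-\theta$. Then $\|\Delta\|_0\le2m$ and $L(v^*)\le L(\theta)$. As $2e'A\Delta\le\tau\|\Delta\|_1$, this gives
$$\|A\Delta\|^2\le\tau(\|\Delta\|_1+\|\theta\|_1-\|v^*\|_1)\le2\tau\sum_{j:\,\theta_j\ne0}|\Delta_j|\le2\tau\sqrt{s/c_1}\,\|A\Delta\|.$$
Hence $\|A\Delta\|^2\le4s\tau^2/c_1$.

Let $\mathcal I=\{j:|A_j'(y-Av^*)|\ge\tau/2\}$, where $A_j$ is the $j$th column of $A$. Since $y-Av^*=e-A\Delta$, each $j\in\mathcal I$ satisfies $|A_j'A\Delta|\ge\tau/20$. If $\mathcal I$ contained a set $S$ of $m$ indices, then
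$$m\tau^2/400\le\sum_{j\in S}(A_j'A\Delta)^2\le c_2\|A\Delta\|^2\le4c_2s\tau^2/c_1,$$
contrary to the choice of $m$. So $|\mathcal I|<m$.

A nonzero coordinate of $v^*$ can be varied without violating the constraint, and its first-order condition places it in $\mathcal I$. Thus $\|v^*\|_0<m$. Consequently *every* single coordinate can be varied, and $2A_j'(y-Av^*)\in\tau\,\partial|v_j^*|$ for all $j$. This says that $0\in\partial L(v^*)$, so $v^*$ is an unconstrained minimizer.

Finally, the squared loss is strictly convex in $Av$, so every minimizer has $A\widetilde\theta=Av^*$. It therefore obeys the same prediction bound, and its first-order conditions place its support in $\mathcal I$. ∎

### A.4 Verification of Example 3.1

This subsection is not used in the proofs of the theorems.

The $u_t$ are i.i.d. Gaussian, with $\|\Sigma_u-I\|_\infty=O(1/N)$, so $\Sigma_u$ has bounded absolute row sums. The Gaussian fourth-moment formula then gives Assumption 2.5(ii). It also gives FL's Assumption 2.4(i), which for $r=0$ reads
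$$\max_{i,j}\frac1{NT}\sum_{p,q\le N}\sum_{t,l\le T}|\operatorname{Cov}(u_{it}u_{pt},u_{jl}u_{ql})|<C. \tag{A.6}$$
Bernstein's inequality and a union bound give Assumption 3.1(ii). In particular, $\|UU'/T-I\|_\infty=O_P(\omega)$, so the sparse eigenvalues of $UU'/T$ of order $\log T$ tend to one, as FL require. Their remaining conditions are immediate from independence, $s=1$ and $N=T$. A Gaussian union bound conditional on $U$ gives $\|T^{-1}U\varepsilon_a\|_\infty\le1.5\,\omega$ w.p.a.1. Hence $\mathbb P(\mathcal D)\to1$ when $C_a>4$.

Stacking over $t$, we have $N\widehat F=z_1+\kappa\xi$. With $\zeta_a=\varepsilon_a-\kappa\xi$, it follows that $G=N\widehat F+\zeta_g$ and $Y=N\widehat F+\zeta_y$. Since $\zeta_a'(z_1+\kappa\xi)=O_P(\sqrt T)$, we have $\|P_{\widehat F}\zeta_a\|=O_P(1)$. Therefore w.p.a.1,
$$\|T^{-1}\widehat UQ_{\widehat F}\zeta_a\|_\infty=\|T^{-1}UQ_{\widehat F}\zeta_a\|_\infty\le1.5\,\omega+O_P(\kappa\omega+T^{-1/2})<\tau_a/2.$$
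Both lasso solutions are then zero, and
$$\sqrt T\widehat\beta=\frac{T^{-1/2}\zeta_g'Q_{\widehat F}\zeta_y}{T^{-1}\zeta_g'Q_{\widehat F}\zeta_g}=\frac{\varepsilon_g'\eta}{\sqrt T}+\frac{\kappa^2\|\xi\|^2}{\sqrt T}+o_P(1)\xrightarrow{d}\mathcal N(1,1).$$

For the variant, toss one independent fair coin for the whole sample. On heads use the $u_{it}$ above, and on tails use $u_{it}=z_{it}$. The process is stationary and $\Sigma_u\succeq I/2$, so Assumption 2.5(i) holds. The conditional means of $u_{it}u_{jt}$ under the two outcomes differ by $O(1/N)$, so the coin adds $O(N^{-2})$ to each covariance in (A.6). As $N=T$, both (A.6) and Assumption 3.1(ii) remain true, and FL's other listed conditions are unaffected. Theorem 3.1 applies conditionally on tails. The limit of $\sqrt T\widehat\beta$ is therefore the equal mixture of $\mathcal N(1,1)$ and $\mathcal N(0,1)$, which is not standard normal. ∎
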